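# On recovering the analytic center of the solution set of a semidefinite program from inexact data

Claude

*Autonomous unpublished manuscript*

## Abstract

The analytic center of the solution set of a linear or semidefinite program is a discontinuous function of the data. We show that it can nevertheless be recovered with an error proportional to the error in the data. Our method applies to every semidefinite program, provided that the data error has a known bound $\delta$ below a problem-dependent threshold. It determines the feasibility status and returns a finite optimal value within $O(\delta)$. If the solution set is nonempty and bounded, it also returns its analytic center within $O(\delta)$. Strict feasibility, strict complementarity and nondegeneracy are not assumed. Arithmetic on the perturbed data is taken to be exact.

## 1 Introduction

Some applications call for a solution that lies deep inside the solution set. González-Lima, Tapia, and Potra [7] designed an interior-point algorithm for the natural such solution of a linear program, the analytic center. They also reported that methods which converge to this point in theory can miss it in practice, because the Newton systems become singular near the solution set. In this work we ask how accurately the analytic center can be computed at all when the data carry an error of size $\delta$.

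Solving the perturbed problem does not answer the question. An arbitrarily small perturbation can shrink the solution set of a linear program to a vertex. Stopping early helps, but the whole perturbed central path may stay at distance $\sqrt\delta/2$ or more from the analytic center (Example 6.1).

Semidefinite programming is harder still. Halická, de Klerk, and Roos [8] showed that even the exact central path need not converge to the analytic center. Sturm [19] showed that a residual $\delta$ guarantees a distance of only $O(\delta^{2^{-d}})$ from the feasible set, and that this exponent is sharp. Here $d$ is the singularity degree, the number of steps needed by the facial reduction of Borwein and Wolkowicz [3]. For problems on the boundary of feasibility, Renegar's condition number [16] is infinite.

Several works address these difficulties. Cheung, Cucker, and Peña [4] defined finite condition numbers for degenerate polyhedral cones. Cheung, Schurr, and Wolkowicz [5] gave a backward stable facial reduction step. Backward stability alone, however, does not force the computed face to be near the true one. Lourenço, Muramatsu, and Tsuchiya [13] showed how to solve any semidefinite program completely, given exact data and an exact oracle for strictly feasible primal-dual pairs.

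The fractional powers that appear along singular paths have been studied by da Cruz Neto, Ferreira, and Monteiro [6], by Sremac, Woerdeman, and Wolkowicz [17], and by Basu and Mohammad-Nezhad [1]. Hauenstein et al. [9] and Mohammad-Nezhad, Sampourmahani, and Terlaky [14] use these powers to accelerate convergence. We know of no earlier algorithm with a proved error linear in $\delta$ for arbitrary singularity degree.

We give such an algorithm. The problem is first written as the intersection of a subspace $\mathcal L$ with the cone of positive semidefinite matrices of order $n$. Every $\mathcal L$ has a finite condition number $\kappa$ and a list of exponents taking $q\le n$ distinct values. Suppose that we are given a subspace within a known distance $\delta$ of $\mathcal L$, where $\delta$ is below an explicit threshold. Then the following hold.

- The algorithm returns a subspace within $5n^3\delta$ of $\mathcal L$ that has *exactly the same exponents and ranks* as $\mathcal L$, together with its minimal face.
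- This face is within $(n\kappa)^{O(q^2)}\delta$ of the true one. The number of digits lost is therefore bounded independently of $\delta$. The same is true for the analytic center, when it exists.
- The error is at most twice the error that is unavoidable near $\mathcal L$ at noise level $5n^3\delta$, even for a method that is told the exponents and ranks.

For bounded $q$, which includes all linear programs and all strictly complementary semidefinite programs, the threshold is polynomial in $1/(n\kappa)$. In general our threshold can be doubly exponentially small in $q$.

The idea of restoring a lost degeneracy is due to Kahan [10], and Zeng [20] turned it into a Gauss–Newton method for multiple roots of polynomials. The difficulty here is to decide what must be restored, since a facial reduction sequence is not enough (Example 6.3). We use a weighted flag, modeled on the flags of Kempf [11] and Kirwan [12] in invariant theory. The main step is to prove that rank conditions determine this flag to first order (Lemma 4.1).

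Section 2 introduces the exponents and the condition number. Section 3 describes the algorithm, and Section 4 proves the error bounds. Section 5 treats cost and attainable accuracy. Examples are given in Section 6 and conclusions in Section 7.

## 2 Preliminaries and Notation

### 2.1 The problem

Let $S^n$ be the space of symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}XY$ and Frobenius norm $\|\cdot\|$. The operator norm is $\|\cdot\|_2$. The distance between two subspaces is the operator norm of the difference of their orthogonal projectors. We consider

$$\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0,\tag{1}$$

where $X\in S^N$. The dual constraints are $\mathcal A^*y+Z=C$, $Z\succeq0$. Linear programming is the case in which all matrices are diagonal.

For a subspace $\mathcal L\subseteq S^n$, $n\ge2$, put $\mathcal N=\mathcal L^\perp$ and let $P$ be the projector onto $\mathcal N$. Let $V(\mathcal L)$ be the range of a positive semidefinite member of $\mathcal L$ of maximal rank $r$. We call $V(\mathcal L)$ the *face* of $\mathcal L$. If the set

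$$\mathcal S(\mathcal L)=\{X\in\mathcal L: X\succeq0,\ X_{nn}=1\}$$

is nonempty and bounded, its *analytic center* is the point that maximizes the determinant on $V(\mathcal L)$. For example, if (1) and its dual are strictly feasible, the primal-dual solution set is $\mathcal S(\mathcal L)$ for

$$\mathcal L=\{\operatorname{diag}(X,Z,t):\ \mathcal AX=tb,\ \mathcal A^*y+Z=tC,\ \langle C,X\rangle=b^Ty\ \text{ for some }y\}.\tag{2}$$

For a linear program this gives the analytic center studied in [7].

We use two standard facts.

**(F1)** (See [18].) Suppose that $T$ has rank $\rho$, that its nonzero singular values are at least $\sigma$, and that $\|T'-T\|_2\le\zeta\le\sigma/2$. Then corresponding singular values of $T$ and $T'$ differ by at most $\zeta$. The spans of the $\rho$ leading left, or right, singular vectors differ by $O(\zeta/\sigma)$. The pseudoinverses of the rank-$\rho$ truncations differ by $O(\zeta/\sigma^2)$.

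**(F2)** (See [15, Section 4.1].) Suppose that a self-concordant function has Newton decrement $\lambda<1$ at a point. Then it has a minimizer within $\lambda/(1-\lambda)$ of that point in the Hessian norm. After a full Newton step the decrement is at most $(\lambda/(1-\lambda))^2$.

**Lemma 2.1** *Let $W\succ0$, of order at most $n$, minimize $\langle G,W\rangle-\ln\det W$ on a subspace $\mathcal M$, and let $\|G\|_2,\|W\|_2,\|W^{-1}\|_2\le\chi$. Suppose that $\operatorname{dist}(\mathcal M',\mathcal M)$ and $\|G'-G\|$ are at most $\zeta\le1/(20\sqrt n\chi^4)$. Then the problem with data $\mathcal M',G'$ has a minimizer $W'$, and $\|W'-W\|\le41\sqrt n\chi^5\zeta$.*

*Proof.* The projection $W_1$ of $W$ onto $\mathcal M'$ satisfies $\|W_1-W\|\le\sqrt n\chi\zeta$. Hence $W_1\succ0$ and $\|W_1\|_2,\|W_1^{-1}\|_2\le2\chi$. Since $G-W^{-1}\perp\mathcal M$, the projection of $G'-W_1^{-1}$ onto $\mathcal M'$ has norm at most $5\sqrt n\chi^3\zeta$. The Newton decrement at $W_1$ is therefore at most $10\sqrt n\chi^4\zeta\le1/2$, and (F2) applies. □

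### 2.2 Certificates

Given *exponents* $0\le a_1\le\dots\le a_n\le1$, assign to the position $(i,j)$ the *level* $(a_i+a_j)/2$. Let $S_w$, $S_{\le w}$, $S_{>w}$, and so on, consist of the symmetric matrices supported on the indicated levels. Let $\Pi_w$, $\Pi_{\le w}$, $\Pi_{>w}$ be the corresponding projectors. With

$$D=D(\varepsilon)=\operatorname{diag}(\varepsilon^{a_i/2}),$$

the map $X\mapsto DXD$ multiplies $S_w$ by $\varepsilon^w$.

Given also an orthogonal matrix $Q$, write $\mathcal L$ in the basis $Q$, that is, replace it by $Q^T\mathcal LQ$. Put

$$\mathcal L_w=\Pi_w(\mathcal L\cap S_{\le w}),\qquad \mathcal N_w=\Pi_w(\mathcal N\cap S_{\ge w}).$$

Because $(\mathcal L\cap S_{\le w})^\perp=\mathcal N+S_{>w}$, these two spaces are orthogonal complements in $S_w$.

**Definition 2.1** A triple $(Q,a,H)$ with $H\succ0$ is a *certificate* for $\mathcal L$ if

$$\Pi_wH\in\mathcal L_w\quad(w<1),\qquad \Pi_wH^{-1}\in\mathcal N_w\quad(w>0).\tag{3}$$

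We call $Q$ a *frame*. The *ranks* are the ranks $\rho_w$ of the maps $\Pi_{>w}:\mathcal L\to S_{>w}$. The certificate has *condition* $\kappa$ if $\kappa^{-1}I\preceq H\preceq\kappa I$ and all nonzero singular values of these maps are at least $1/\kappa$.

Let $q$ be the number of distinct exponents, and let $p\le q(q-1)/2$ be the number of distinct positive differences $a_i-a_j$. Let $\gamma$ be the least distance between two distinct numbers among the levels, $0$ and $1$.

We write $f\lesssim g$ if $f\le(n\kappa)^{c'(p+1)}g$ for an absolute constant $c'$. A quantity is *small* if it is at most $(n\kappa)^{-c'(p+1)}$ for a sufficiently large absolute constant $c'$.

Strict complementarity gives the simplest certificates. Suppose that $Y\in\mathcal L$ and $Z\in\mathcal N$ are positive semidefinite and $Y+Z\succ0$. Take exponent $0$ on the range of $Y$ and exponent $1$ on the range of $Z$. Then $H=Y+Z^\dagger$ satisfies (3), with $p\le1$ and $\gamma\ge1/2$. By Tucker's theorem this covers every subspace of diagonal matrices. It also covers (2) whenever there is a strictly complementary solution, with $Y=\operatorname{diag}(X^*,Z^*,1)$ and $Z=\operatorname{diag}(Z^*,X^*,0)$.

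**Lemma 2.2** *For a certificate of condition $\kappa$, each $y\in\mathcal L_w$ equals $\Pi_wY$ for some $Y\in\mathcal L\cap S_{\le w}$ with $\|Y\|\le2\kappa\|y\|$. Each $z\in\mathcal N_w$ equals $\Pi_wZ$ for some $Z\in\mathcal N\cap S_{\ge w}$ with $\|Z\|\le2\kappa\|z\|$.*

*Proof.* Let $Y$ be the least-norm solution in $\mathcal L$ of $\Pi_{\ge w}Y=y$. Let $Z=z-U$, where $U$ is the least-norm solution in $S_{>w}$ of $(I-P)U=(I-P)z$. The map $I-P:S_{>w}\to\mathcal L$ is the adjoint of $\Pi_{>w}:\mathcal L\to S_{>w}$, so both bounds follow from Definition 2.1. □

We call $Y$ and $Z$ the *lifts* of $y$ and $z$.

### 2.3 A regularized central path

For $0<\varepsilon\le1$ put $|X|_\varepsilon^2=\|X\|^2+\varepsilon^{-2}\|PX\|^2$, and let $X(\varepsilon)$ minimize $\frac12|X|_\varepsilon^2-\ln\det X$. This path exists for every $\mathcal L$. The point $X=X(\varepsilon)$ satisfies

$$X^{-1}=X+\varepsilon^{-2}PX,\qquad |X|_\varepsilon^2=n.\tag{4}$$

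By the Cauchy–Schwarz inequality, $\langle X^{-1},Y\rangle\le\sqrt n\,|Y|_\varepsilon$. Consequently

$$Y\preceq\sqrt n\,|Y|_\varepsilon\,X(\varepsilon)\qquad\text{for all }Y\succeq0.\tag{5}$$

**Proposition 2.1** *Every subspace has a certificate.*

*Proof.* The path is semialgebraic. Hence for $u\ne0$ the function $u^TX(\varepsilon)u$ is asymptotic, as $\varepsilon\to0$, to a positive multiple of $\varepsilon^{a(u)}$ with $a(u)$ rational (see [2]). From (4), and from (5) with $Y=I$, we get $0\le a(u)\le1$.

Since $(u^TX(\varepsilon)u)^{1/2}$ is a norm, the sets $\{u:a(u)\ge\alpha\}\cup\{0\}$ are nested subspaces. Choose an orthonormal basis $Q$ in which each of them is spanned by a final segment, and let $a_i$ be the value of $a$ on the $i$th basis vector. In this basis $D^{-1}X(\varepsilon)D^{-1}$ is positive definite, semialgebraic, and has bounded diagonal. It therefore has a limit $H\succeq0$.

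We claim that $H\succ0$. Fix $s\in(0,1)$. By (4) and (5), $X(s\varepsilon)\preceq nX(\varepsilon)$, and in the limit $D(s)HD(s)\preceq nH$. Thus $\ker H$ is invariant under $D(s)$. If it were nonzero, it would contain a vector $u\ne0$ supported on coordinates with a single exponent $\alpha$. This vector would have $a(u)>\alpha$, contrary to the choice of the basis.

Now let $Z\in\mathcal N\cap S_{\ge w}$ with $w<1$. By (4), $\langle Z,X(\varepsilon)\rangle=O(\varepsilon)$, so

$$\langle\Pi_wZ,H\rangle=\lim_{\varepsilon\to0}\varepsilon^{-w}\langle Z,X(\varepsilon)\rangle=0.$$

Similarly, let $Y\in\mathcal L\cap S_{\le w}$ with $w>0$. Then $\langle Y,X(\varepsilon)^{-1}\rangle=\langle Y,X(\varepsilon)\rangle$ is bounded, so

$$\langle\Pi_wY,H^{-1}\rangle=\lim_{\varepsilon\to0}\varepsilon^{w}\langle Y,X(\varepsilon)^{-1}\rangle=0.$$

These two relations are (3). □

The next lemma shows that the exponents remain visible in perturbed data.

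**Lemma 2.3** *Let $\mathcal L$ have a certificate of condition $\kappa$. Suppose that $\operatorname{dist}(\tilde{\mathcal L},\mathcal L)\le\varepsilon$ and that $\varepsilon^\gamma$ is small. Then, in the frame of the certificate, the path of $\tilde{\mathcal L}$ satisfies*

$$M^{-1}D^2\preceq\tilde X(\varepsilon)\preceq MD^2\qquad\text{for some }M\lesssim1.\tag{6}$$

*Proof.* Let $Y_w$ and $Z_w$ be the lifts of $\Pi_wH$ and $\Pi_wH^{-1}$. Put

$$Y=\varepsilon\Pi_1H+\sum_{w<1}\varepsilon^wY_w,\qquad Z=\Pi_0H^{-1}+\sum_{w>0}\varepsilon^{-w}Z_w.$$

Then $\|D^{-1}YD^{-1}-H\|\lesssim\varepsilon^\gamma$ and $\|DZD-H^{-1}\|\lesssim\varepsilon^\gamma$. Hence $Y\succeq D^2/(2\kappa)$ and $Z\succeq D^{-2}/(2\kappa)$.

We have $\|Y\|\lesssim1$ and $\|\tilde PY\|\le\|PY\|+\varepsilon\|Y\|\lesssim\varepsilon$. Inequality (5) for $\tilde{\mathcal L}$ gives the lower bound in (6). By (4), $\|\tilde X\|\le\sqrt n$ and $\|P\tilde X\|\le2\sqrt n\,\varepsilon$. Therefore $\langle Z,\tilde X\rangle\lesssim1$, which gives the upper bound. □

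**Proposition 2.2** *(i) The exponents and ranks are determined by $\mathcal L$. The frames are obtained from any one of them by orthogonal transformations among columns of equal exponent, and these preserve the condition.*

*(ii) The face $V(\mathcal L)$ is spanned by the columns of exponent $0$.*

*(iii) $\gamma\ge6^{-q/2}/2$.*

*Proof.* Apply (6) with $\tilde{\mathcal L}=\mathcal L$. It identifies the span of the columns of exponent at least $\alpha$ as $\{u:u^TX(\varepsilon)u=O(\varepsilon^\alpha)\}$. The transformations in (i) preserve every $S_w$. This proves (i).

The matrix $\Pi_0H$ lies in $\mathcal L$ and is positive definite on the coordinates of exponent $0$. By (5) and (6), every positive semidefinite $Y\in\mathcal L$ has $Y_{ii}=0$ when $a_i>0$. This proves (ii).

For (iii), let $\alpha_1<\dots<\alpha_q$ be the distinct exponents. Collect the equations of the forms $\alpha_i+\alpha_j=\alpha_k+\alpha_l$, $\alpha_1=0$ and $\alpha_q=1$ that they satisfy. Any sufficiently close solution of these equations defines the same ordered levels and hence also satisfies (3). By (i) the system has only one solution. Its rows are integral and have norm at most $\sqrt6$. By Cramer's rule and Hadamard's inequality, the $\alpha_i$ have a common denominator at most $6^{q/2}$. □

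## 3 Algorithm

The algorithm follows the regularized path only as far as the data can be trusted. There it reads off the order of the levels and a rough frame. It improves the frame by Gauss–Newton steps on the conditions $\operatorname{rank}(\Pi_{>w}|_{\mathcal L})=\rho_w$, and finally imposes these conditions exactly. The numerical values of the exponents are never needed, so in the algorithm $w$ is only an ordered label.

For a square matrix $K$ write $K\cdot Y=KY+YK^T$.

**Algorithm 3.1** *Consider a subspace $\tilde{\mathcal L}$, tolerances $\varepsilon,\tau\in(0,1)$, and an integer $\ell\ge1$.*

(1) *Follow the path.* Set $X=I$ and $t=1/(64n)$. While $t<\varepsilon^{-2}$, replace $t$ by $\min\{\varepsilon^{-2},\,(1+\frac1{10\sqrt n})t\}$ and take one full Newton step for
$$\tfrac12\|X\|^2+\tfrac t2\|\tilde PX\|^2-\ln\det X.$$

(2) *Identify the levels.*

&emsp;(2.1) Compute $X=Q\operatorname{diag}(\lambda_1,\dots,\lambda_n)Q^T$ with $\lambda_1\ge\dots\ge\lambda_n$. Let $r$ be the number of eigenvalues that are at least $\tau$.

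&emsp;(2.2) Sort the numbers $\sqrt{\lambda_i\lambda_j}$ in decreasing order. Cut the list wherever a number is less than $\tau$ times its predecessor. Take the resulting groups of positions as the levels, in increasing order.

&emsp;(2.3) Let $\mathcal K$ be the space of skew-symmetric matrices with $K_{ij}=0$ whenever $(i,i)$ and $(j,j)$ have the same level.

(3) *Refine the frame.* Repeat $\ell$ times:

&emsp;(3.1) For each level $w$, compute the singular value decomposition of $\Pi_{>w}:Q^T\tilde{\mathcal L}Q\to S_{>w}$. Let $\mathcal Y_w$ and $\mathcal Z_w$ be the orthogonal complements, in the domain and in the codomain, of the singular vectors with singular value at least $\tau$.

&emsp;(3.2) Find $K\in\mathcal K$ minimizing
$$\Phi(K)^2=\sum_w\sum_{Y,Z}\langle Z,\,Y+K\cdot Y\rangle^2,$$
where $Y$ and $Z$ run through orthonormal bases of $\mathcal Y_w$ and $\mathcal Z_w$.

&emsp;(3.3) Replace $Q$ by $QU^T$, where $U=(I-K/2)^{-1}(I+K/2)$.

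(4) *Restore the ranks.* Perform (3.1) once more. Put $\mathcal D_w=\mathcal Y_w\cap\mathcal Y_{w^-}^\perp$, where $w^-$ is the preceding level; for the first level put $\mathcal D_w=\mathcal Y_w$. Return $Q$, $r$, and
$$\hat{\mathcal L}=Q\Big(\sum_w\Pi_{\le w}\mathcal D_w\Big)Q^T.$$

## 4 Convergence Properties

We first prove that the least-squares problem in step (3.2) is well conditioned at a true frame. We then show that steps (1) and (2) provide a good starting point, and that step (3) converges quadratically down to the noise level.

Throughout, $\mathcal L$ has a certificate of condition $\kappa$, and $\operatorname{dist}(\tilde{\mathcal L},\mathcal L)\le\delta$ with $\delta>0$. The parameters satisfy

(c1) $\delta\le\varepsilon$ and $\varepsilon^\gamma\le\tau^2$;

(c2) $\tau\le(n\kappa)^{-c(p+1)}$, where $c$ is a sufficiently large absolute constant;

(c3) $\ell\ge1+\log_2\log_2(1/\delta)$.

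In particular $\delta\le\tau^2$. The constants hidden in $\lesssim$ do not depend on $c$, so every quantity $\lesssim\tau$ is small. Section 5 gives parameter choices that depend only on $\delta$.

**Lemma 4.1** *Write $\mathcal L$ in a frame. Let $K$ be skew-symmetric with $K_{ij}=0$ whenever $a_i=a_j$. Suppose that for some $\eta\ge0$ and every level $w$,*

$$|\langle Z,K\cdot Y\rangle|\le\eta\|Y\|\|Z\|\qquad(Y\in\mathcal L\cap S_{\le w},\ Z\in\mathcal N\cap S_{>w}).$$

*Then $\|K\|\le(17n\kappa^6)^p\,\eta$.*

*Proof.* Let $K_\nu$ be the part of $K$ in the positions with $a_i-a_j=2\nu$. Then $K_\nu\cdot S_w\subseteq S_{w+\nu}$. Fix $\nu>0$ and put $B=K_\nu$. Let $R$ be the projector onto $\bigoplus_w\mathcal L_w$, and let $\beta$ be the operator norm of $Y\mapsto(I-R)(B\cdot RY)$.

Since $B$ is nilpotent, $\operatorname{tr}B^2=0$. Therefore

$$\langle H^{-1},B\cdot(B\cdot H)\rangle=2\operatorname{tr}B^2+2\|H^{-1/2}BH^{1/2}\|^2\ge2\|B\|^2/\kappa^2.\tag{7}$$

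Because $B$ raises levels, the left side is unchanged if $H$ is replaced by $H'=H-\Pi_1H$ and $H^{-1}$ by $G'=H^{-1}-\Pi_0H^{-1}$. By (3), $RH'=H'$ and $RG'=0$. The left side thus equals

$$\langle G',B\cdot R(B\cdot H')\rangle+\langle G',B\cdot(I-R)(B\cdot H')\rangle.$$

Each term is at most $2\beta\|B\|\|G'\|\|H'\|\le2n\kappa^2\beta\|B\|$. With (7) this gives

$$\|K_\nu\|\le2n\kappa^4\beta.\tag{8}$$

Next we bound $\beta$. Distinct levels are mapped to distinct levels. Hence $\beta$ is the largest value of $\langle z,K_\nu\cdot y\rangle$ over all $w$ and all $y\in\mathcal L_w$, $z\in\mathcal N_{w+\nu}$ of norm at most one. Let $Y$ and $Z$ be the lifts of such a pair. The parts $K_{\nu'}$ with $\nu'<\nu$ contribute nothing to $\langle Z,K\cdot Y\rangle$, so

$$\langle Z,K\cdot Y\rangle=\langle z,K_\nu\cdot y\rangle+\langle Z,K_{>\nu}\cdot Y\rangle.$$

It follows that $\beta\le4\kappa^2(\eta+2\|K_{>\nu}\|)$. Together with (8),

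$$\eta+2\|K_{\ge\nu}\|\le17n\kappa^6\,(\eta+2\|K_{>\nu}\|).$$

Apply this to the $p$ positive values of $\nu$ in decreasing order, and use $\|K\|=\sqrt2\,\|K_{>0}\|$. □

Let $\theta(Q)$ denote the Frobenius distance from $Q$ to the nearest frame of $\mathcal L$.

**Lemma 4.2** *Step (2) finds the true ordered levels and $r=\dim V(\mathcal L)$. Its matrix $Q$ satisfies $\theta(Q)\lesssim\tau^2$.*

*Proof.* We first check that the Newton decrement in step (1) is at most $1/8$ after every step. In the dual Hessian norm, $t\tilde PX$ has length at most $\sqrt t\,\|\tilde PX\|$. This gives the claim at $X=I$.

If the decrement is at most $1/8$, then (F2) and the identity $|\tilde X|^2_{t^{-1/2}}=n$ give $\sqrt t\,\|\tilde PX\|\le\sqrt n+1/7$. Increasing $t$ enlarges the Hessian, so the new decrement is at most

$$\frac18+\frac{\sqrt n+1/7}{10\sqrt n}\le\frac14.$$

The Newton step reduces it to at most $1/9$. By (F2) and Lemma 2.3, the final $X$ satisfies (6) with some $M\lesssim1$.

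Hence $\lambda_i/\varepsilon^{a_i}\in[1/M,M]$. Two numbers in step (2.2) that belong to the same level have ratio at least $M^{-2}>\tau$. A number from a higher level is at most $M^2\varepsilon^\gamma<\tau$ times a number from a lower level. The levels are therefore correct, and the same bounds show that $\lambda_i\ge\tau$ exactly when $a_i=0$.

Write $Q$ in a true frame. From (6),

$$\varepsilon^{a_i}Q_{ij}^2/M\le\lambda_j\qquad\text{and}\qquad\lambda_jQ_{ij}^2\le M\varepsilon^{a_i}.$$

Thus $|Q_{ij}|\le M\varepsilon^{|a_i-a_j|/2}\le M\tau^2$ when $a_i\ne a_j$. So $Q$ is within $nM\tau^2$ of its block-diagonal part, and within $2nM\tau^2$ of a block-diagonal orthogonal matrix. □

Let $s(Q)$ be the maximum over $w$ of the $(\rho_w+1)$st singular value of the map in step (3.1), taken to be zero if there is none.

**Lemma 4.3** *Suppose that $\theta=\theta(Q)$ satisfies $\theta+\delta\le\tau/8$. Write $\mathcal L$ in the frame nearest to $Q$. Then*

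$$\operatorname{dist}(\mathcal Y_w,\mathcal L\cap S_{\le w})+\operatorname{dist}(\mathcal Z_w,\mathcal N\cap S_{>w})\lesssim\theta+\delta.\tag{9}$$

*Moreover, the next iterate $Q^+$ satisfies*

$$\theta(Q^+)\lesssim\theta^2+\delta,\qquad s(Q^+)-n^2\delta\lesssim(\theta+\delta)^2.\tag{10}$$

*Proof.* We may assume that the nearest frame is $I$. By minimality, the diagonal blocks of $Q$ are symmetric. Hence $K^*=(Q-Q^T)/2$ lies in $\mathcal K$, and

$$Q=I+K^*-\tfrac12(Q-I)^T(Q-I)=I+K^*+O(\theta^2).$$

The subspace $Q^T\tilde{\mathcal L}Q$ is within $\delta+4\theta\le\tau/2$ of $\mathcal L$. The map $\Pi_{>w}:\mathcal L\to S_{>w}$ has kernel $\mathcal L\cap S_{\le w}$, and the complement of its range is $\mathcal N\cap S_{>w}$. Apply (F1) to the products of $\Pi_{>w}$ with the projectors onto the two subspaces. It shows that step (3.1) finds exactly $\rho_w$ singular values of size at least $\tau$, that these are at least $1/(2\kappa)$, and that (9) holds.

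We now estimate $\Phi(K^*)$. Take unit matrices $Y\in\mathcal Y_w$ and $Z\in\mathcal Z_w$. Then $Y+K^*\cdot Y=QYQ^T+O(\theta^2)$. The matrix $QYQ^T$ lies in $\tilde{\mathcal L}$, so it is within $\delta$ of some $Y'\in\mathcal L$. By (9) we can write

$$Y'=Y_0+Y_1,\quad Y_0\in\mathcal L\cap S_{\le w},\quad Y_1\in\mathcal L,$$
$$Z=Z_0+Z_1,\quad Z_0\in\mathcal N\cap S_{>w},\quad Z_1\in S_{>w},$$

with $\|Y_1\|,\|Z_1\|\lesssim\theta+\delta$. Three of the four inner products vanish, leaving $\langle Z,Y'\rangle=\langle Z_1,Y_1\rangle$. Hence $|\langle Z,Y+K^*\cdot Y\rangle|-\delta\lesssim(\theta+\delta)^2$. There are at most $n^2$ levels, and each of these bilinear forms has rank at most $n^2$. Therefore

$$\Phi(K^*)-n^2\delta\lesssim(\theta+\delta)^2.\tag{11}$$

Consider the linear part of the least-squares problem. If $\mathcal Y_w$ and $\mathcal Z_w$ are replaced by the exact spaces in (9), Lemma 4.1 shows that its least singular value is at least $(17n\kappa^6)^{-p}$. By (9), the actual least singular value is at least half of this. Since $\Phi(K)\le\Phi(K^*)$, we obtain

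$$\|K-K^*\|\lesssim\theta^2+\delta,\qquad\|K\|\lesssim\theta+\delta.$$

As $Q^+=I+K^*-K+O(\theta^2+\|K\|^2)$, the first bound in (10) follows.

For the second bound, consider the map $T:Y\mapsto\Pi_{>w}(UYU^T)$ on $Q^T\tilde{\mathcal L}Q$. Its singular values are those of step (3.1) at $Q^+$. Write it in $2\times2$ block form, with $\mathcal Y_w$ and $\mathcal Z_w$ as the second blocks. Then

$$\|T_{11}^{-1}\|_2\le4\kappa,\qquad\|T_{12}\|_2,\|T_{21}\|_2=O(\|K\|),\qquad\|T_{22}\|_2\le\Phi(K)+O(\|K\|^2).$$

Replacing $T_{22}$ by $T_{21}T_{11}^{-1}T_{12}$ gives a map of rank $\rho_w$. Hence $s(Q^+)\le\Phi(K^*)+O(\kappa\|K\|^2)$, and (11) completes the proof. □

We can now state the main result.

**Theorem 4.1** *Let $\mathcal L\subseteq S^n$ be any subspace, with a certificate of condition $\kappa$. Let $\operatorname{dist}(\tilde{\mathcal L},\mathcal L)\le\delta$, and assume (c1)–(c3). Then the output of Algorithm 3.1 has the following properties.*

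*(i) $\operatorname{dist}(\hat{\mathcal L},\mathcal L)\le5n^3\delta$.*

*(ii) $\hat{\mathcal L}$ has a certificate with frame $Q$, condition $2\kappa$, and the same exponents and ranks as $\mathcal L$. In particular, the first $r$ columns of $Q$ span $V(\hat{\mathcal L})$.*

*(iii) $\operatorname{dist}(V(\hat{\mathcal L}),V(\mathcal L))\le(n\kappa)^{c(p+1)}\delta$.*

*Proof.* Let $\theta_k$ be the value of $\theta$ after $k$ passes through step (3). As long as Lemma 4.3 applies, $\theta_{k+1}\le\Gamma\max\{\theta_k^2,\delta\}$ for some $\Gamma$ with $1\le\Gamma\lesssim1$. Both $\Gamma\theta_0$ and $\Gamma^2\delta$ are $\lesssim\tau^2$, and hence at most $\tau/16$. By induction the lemma applies at every pass, and

$$\Gamma\theta_k\le\max\{(\Gamma\theta_0)^{2^k},\ \Gamma^2\delta\}.$$

By (c3), $\theta_{\ell-1}$ and $\theta_\ell$ are at most $\Gamma\delta$. By (10), the final $Q$ has $s(Q)\le2n^2\delta$.

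From now on write $\tilde{\mathcal L}$ and $\hat{\mathcal L}$ in the basis $Q$, and $\mathcal L$ in the nearest frame. The spaces $\mathcal L\cap S_{\le w}$ are nested. By (9), unit elements of two different spaces $\mathcal D_w$ therefore have inner product $\lesssim\delta$ in absolute value, and the sum of the $\mathcal D_w$ is direct. Also $\dim\mathcal D_w\ge\dim\mathcal Y_w-\dim\mathcal Y_{w^-}$, and the last $\mathcal Y_w$ is $\tilde{\mathcal L}$. Hence these inequalities are equalities and $\tilde{\mathcal L}=\bigoplus_w\mathcal D_w$.

For $Y=\sum Y_w$ with $Y_w\in\mathcal D_w$, near-orthogonality gives $\sum\|Y_w\|\le2n\|Y\|$. The map $Y\mapsto\sum\Pi_{\le w}Y_w$ thus moves $Y$ by at most $2n\,s(Q)\|Y\|\le4n^3\delta\|Y\|$. It is injective and has image $\hat{\mathcal L}$. This proves (i).

By construction, $\Pi_{>w}$ has rank at most $\rho_w$ on $\hat{\mathcal L}$. In the present bases $\operatorname{dist}(\hat{\mathcal L},\mathcal L)\lesssim\delta$. By (F1) the rank is exactly $\rho_w$, the nonzero singular values are at least $1/(2\kappa)$, and

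$$\operatorname{dist}(\hat{\mathcal L}\cap S_{\le w},\ \mathcal L\cap S_{\le w})\lesssim\delta.$$

The map $\Pi_w$ has the same rank on these two intersections. On the second, its nonzero singular values are at least $1/(2\kappa)$ by Lemma 2.2. Another application of (F1) gives $\operatorname{dist}(\hat{\mathcal L}_w,\mathcal L_w)\lesssim\delta$.

By (3), $H$ minimizes $\langle G,W\rangle-\ln\det W$ on $\mathcal M$, where

$$G=\Pi_0H^{-1}+\Pi_1H^{-1},\qquad\mathcal M=S_1\oplus\bigoplus_{w<1}\mathcal L_w.$$

Define $\mathcal M'$ in the same way from $\hat{\mathcal L}$. Obtain $G'$ from $G$ by projecting its second term onto $\hat{\mathcal N}_1$. Lemma 2.1 gives a minimizer $\hat H\in\mathcal M'$ with $\|\hat H-H\|\lesssim\delta$. Its optimality condition is $\hat H^{-1}-G'\in\bigoplus_{w<1}\hat{\mathcal N}_w$. Hence $\hat H$ satisfies (3) for $\hat{\mathcal L}$, which proves (ii).

Part (iii) follows from Proposition 2.2(ii) and $\theta_\ell\le\Gamma\delta$. □

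Once the face is known, finding the analytic center is an ordinary centering problem. Let $Q_r$ consist of the first $r$ columns of $Q$, put $g=Q_r^Te_n$, and consider

$$\text{minimize }\ g^TWg-\ln\det W\quad\text{subject to}\quad Q_rWQ_r^T\in\hat{\mathcal L},\quad W\succ0.\tag{12}$$

**Theorem 4.2** *Under the hypotheses of Theorem 4.1, let $\mathcal S(\mathcal L)$ be nonempty and bounded. Suppose that the nonzero eigenvalues of its analytic center $X^*$ lie in $[1/\chi,\chi]$, and that $\chi^4\delta\le\tau$. Then (12) has a solution $\hat W$. The matrix $\hat X=Q_r\hat WQ_r^T/r$ is the analytic center of $\mathcal S(\hat{\mathcal L})$, and*

$$\|\hat X-X^*\|\le(n\kappa)^{c(p+1)}\chi^5\delta.$$

*Proof.* Form (12) with $\mathcal L$ and the frame $Q^*$ nearest to $Q$. Minimizing first along rays shows that its solution is $r(Q_r^*)^TX^*Q_r^*$. By the proof of Theorem 4.1, the subspaces and the linear terms of the two problems differ by $\lesssim\delta$. Lemma 2.1, with $n\chi$ in place of $\chi$, gives $\hat W$ and the error bound.

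The optimality condition states that $g^TWg=\langle\hat W^{-1},W\rangle$ on the subspace in (12). Hence $\mathcal S(\hat{\mathcal L})$ is bounded and contains $\hat X$, which is its analytic center. □

We return to problem (1). It is *strongly infeasible* if $\mathcal A^*y\succeq0$ and $b^Ty<0$ for some $y$. It is *weakly infeasible* if it is infeasible but not strongly infeasible.

**Theorem 4.3** *There is a single procedure with the following property. For every problem (1) there are constants $\delta_0,M_0>0$ such that, given $\delta\in(0,\delta_0]$ and any data within $\delta$ of $(\mathcal A,b,C)$, the procedure*

*(i) decides whether (1) is strictly feasible, feasible but not strictly, weakly infeasible, or strongly infeasible;*

*(ii) decides whether the optimal value is finite, and if so returns it within $M_0\delta$;*

*(iii) decides whether the solution set is nonempty and whether it is bounded, and if both hold returns its analytic center within $M_0\delta$.*

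*If (1) and its dual are strictly feasible, the analytic center of the primal-dual solution set is also obtained within $M_0\delta$.*

*Proof.* Here $O(\delta)$ has a constant depending on the problem, and $\delta$ is sufficiently small. We have two tools.

First, if a matrix is known within $O(\delta)$, then so are its kernel, range and pseudoinverse. This follows from (F1) on discarding the singular values below $\sqrt\delta$.

Second, if $\mathcal L$ is known within $O(\delta)$, then so are $V(\mathcal L)$ and, when it exists, the analytic center. To see this, run Algorithm 3.1 with

$$\varepsilon=\sqrt\delta,\qquad\tau=\exp\big(-\sqrt{\ln(1/\varepsilon)}\big),\qquad\ell=\lceil1+\log_2\log_2(1/\delta)\rceil,$$

and apply Theorems 4.1 and 4.2. If $\mathcal L$ consists of block-diagonal matrices, the projector onto $V(\mathcal L)$ is block diagonal. The first tool then gives the part of the face in each block, with its exact dimension.

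A computed basis approximates a true basis only up to an orthogonal factor. This factor rotates the later subproblems and does not change their constants. Applying the two tools to (2) proves the last assertion of the theorem.

For (i), compute the face of $\{\operatorname{diag}(X,t):\mathcal AX=tb\}$. The problem is feasible exactly when the $t$-part of this face is nonzero. In that case the $X$-part is the range of a feasible matrix of maximal rank, which decides strict feasibility. Strong infeasibility is decided in the same way from $\{\operatorname{diag}(\mathcal A^*y,-b^Ty)\}$.

For (ii) we use the double facial reduction of [13]. Restrict a feasible problem to the face just found. The resulting problem, with data $(\mathcal A',b,C')$, is strictly feasible and has the same value $v$. Put $X_0=(\mathcal A')^\dagger b$. By strong duality,

$$v=\langle C',X_0\rangle-\inf\{\langle X_0,Z\rangle:\ Z\in C'+\operatorname{range}(\mathcal A')^*,\ Z\succeq0\}.$$

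The problem in $Z$ is known within $O(\delta)$, and its dual is strictly feasible. Apply (i) to it. If it is infeasible, then $v=-\infty$. Otherwise restrict it to its own face. This makes it strictly feasible and keeps its dual strictly feasible. The case (2) now gives a solution, and hence $v$, within $O(\delta)$.

For (iii), let $v$ be finite. The subspace $\{\operatorname{diag}(X,t):\mathcal AX=tb,\ \langle C,X\rangle=tv\}$ is now known within $O(\delta)$. Its face decides whether the value is attained. A nonempty solution set is bounded exactly when $\{\operatorname{diag}(X,0):\mathcal AX=0,\ \langle C,X\rangle=0\}$ has face $\{0\}$. In that case the second tool gives the analytic center. □

## 5 Complexity Bound and Attainable Accuracy

We count operations in exact real arithmetic, with eigenvalue and singular value decompositions as basic steps.

**Theorem 5.1** *Choose $\varepsilon=\delta$ and the least $\ell$ allowed by (c3). Then Algorithm 3.1 uses $O(\sqrt n\ln(n/\delta))$ Newton steps and $O(\ln\ln(1/\delta))$ Gauss–Newton steps. Each step consists of polynomially many linear-algebra operations of polynomial size. Conditions (c1) and (c2) hold in each of the following cases.*

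*(i) $\tau=\exp(-\sqrt{\ln(1/\delta)})$ and $\ln(1/\delta)\ge\big(\max\{2/\gamma,\ c(p+1)\ln(n\kappa)\}\big)^2$.*

*(ii) A number $\gamma_0\in(0,\gamma]$ is known, $\tau=\delta^{\gamma_0/2}$, and $\delta\le(n\kappa)^{-2c(p+1)/\gamma_0}$.*

*Proof.* Step (1) raises $t$ from $1/(64n)$ to $\delta^{-2}$ by factors $1+1/(10\sqrt n)$. Every other step involves at most $n^2$ levels and spaces of dimension at most $n^2$. Cases (i) and (ii) follow by substitution. □

By Proposition 2.2(iii), a known bound on $q$ supplies $\gamma_0$. For bounded $q$, both the threshold and the constant in Theorem 4.1 are therefore polynomial in $n\kappa$ or its reciprocal. For linear programs and strictly complementary problems one may take $\tau=\delta^{1/4}$.

The constant in Theorem 4.1(iii) is a worst-case bound. The next theorem compares the actual error with what can be achieved on the particular instance.

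Let $\mathcal C$ be the class of subspaces that have a certificate of condition $2\kappa$ with the same exponents and ranks as $\mathcal L$. Let $F$ be any quantity with values in a metric space, such as the face or the analytic center, that is defined on the members of $\mathcal C$ within $5n^3\delta$ of $\mathcal L$. Put

$$\omega(\zeta)=\sup\{\text{distance from }F(\mathcal L')\text{ to }F(\mathcal L):\ \mathcal L'\in\mathcal C,\ \operatorname{dist}(\mathcal L',\mathcal L)\le\zeta\}.$$

**Theorem 5.2** *Assume the hypotheses of Theorem 4.1.*

*(i) The estimate $F(\hat{\mathcal L})$ has error at most $\omega(5n^3\delta)$.*

*(ii) Every method that receives data with error at most $\delta$ has worst-case error at least $\omega(\delta)/2$ over the members of $\mathcal C$ within $\delta$ of $\mathcal L$. This holds even if the method knows $\mathcal C$.*

*(iii) If $F$ is the face and $0<r<n$, then $\omega(\delta)\ge\delta/5$.*

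*Proof.* Part (i) follows from Theorem 4.1(i) and (ii).

For (ii), the input $\mathcal L$ is admissible both when the true subspace is $\mathcal L$ and when it is any $\mathcal L'$ in the definition of $\omega(\delta)$. The claim follows from the triangle inequality.

For (iii), rotate through the angle $\delta/4$ in a plane spanned by a vector of $V(\mathcal L)$ and a vector orthogonal to $V(\mathcal L)$. This keeps $\mathcal L$ in $\mathcal C$ and moves it by at most $\delta$. The face moves by $\sin(\delta/4)\ge\delta/5$. □

## 6 Examples

The first two examples show the accuracy lost by working with the perturbed problem as it stands. The third shows why a facial reduction sequence cannot replace a certificate.

**Example 6.1** Minimize $x_3$ subject to $x_1+x_2=2$, $x\ge0$. The analytic center of the solution set is $(1,1,0)$. Add $\delta x_1$ to the objective, with $\delta\le1$. The central point with parameter $\mu$ becomes $(1-s,1+s,\mu)$, where $\delta=2\mu s/(1-s^2)$. Either $s>1/2$ or $\mu s\ge3\delta/8$. In both cases the distance to $(1,1,0)$ is at least $\sqrt\delta/2$. No stopping rule on the perturbed central path can therefore retain more than about half the digits.

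**Example 6.2** This is a chain of the kind used by Sturm [19]. Index rows and columns by $0,\dots,d$, and let

$$\mathcal L=\{X:\ X_{11}=0,\quad X_{jj}=X_{0,j-1}\ \ (2\le j\le d)\}.$$

The face is spanned by $e_0$. For $x=(1,\delta^{1/2},\dots,\delta^{2^{-d}})$, the matrix $xx^T$ is within $\delta$ of $\mathcal L$. Hence the face of some subspace within $\delta$ of $\mathcal L$ contains $x$, whose distance from the true face is at least $\delta^{2^{-d}}$.

Up to ordering, the exponents are $a_0=0$ and $a_j=2^{1-j}$. To verify this, put

$$m_j=1-2^{j-d},\qquad g_1=4,\qquad g_{j+1}=2\sqrt{g_jm_j},\qquad v_j=\sqrt{m_j/g_j},$$

and define $H$ by $u^TH^{-1}u=u_0^2+\sum_{j=1}^dg_j(u_j-v_ju_0)^2$. For $j\ge2$,

$$H_{jj}=v_j^2+1/g_j=v_{j-1}=H_{0,j-1},\qquad(H^{-1})_{0,j-1}=-\tfrac12(H^{-1})_{jj}.$$

The other off-diagonal entries of $H^{-1}$ vanish. Each equation defining $\mathcal L$ involves a single level, so (3) holds and the singular values in Definition 2.1 are $0$ or $1$.

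Since $2\le g_j\le4$, we have $\kappa=O(n)$, while $\gamma=2^{-d}$. For $\delta$ below the threshold of Theorem 5.1, the algorithm finds the face within $n^{O(n^2)}\delta$.

**Example 6.3** In $S^3$ let $E_{ij}=e_ie_j^T$, $T_{ij}=E_{ij}+E_{ji}$, and $U_t=I+t(E_{21}+E_{32})$. Put

$$\mathcal L(t)=U_t\,\operatorname{span}\{E_{11},\ T_{12},\ 2E_{22}+T_{13}-3tT_{23}\}\,U_t^T.$$

The matrices $U_t^{-T}E_{33}U_t^{-1}$ and $U_t^{-T}(E_{22}-T_{13})U_t^{-1}$ form a facial reduction sequence that depends smoothly on $t$. The face is spanned by $(1,t,0)$. However, expanding the three basis matrices gives $\operatorname{dist}(\mathcal L(t),\mathcal L(0))=O(t^2)$. A well-scaled reduction sequence of known shape thus determines the face only to order $\sqrt\delta$.

## 7 Conclusions

In this work we showed that the Hölder exponents of semidefinite error bounds do not limit the accuracy attainable from sufficiently accurate data. When the error bound is known and lies below a problem-dependent threshold, the feasibility status can be determined exactly. The minimal face, a finite optimal value, and the analytic center of a nonempty bounded solution set can then be recovered to the order of the data error.

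The results have three limitations. The threshold depends on the unknown true problem, and the algorithm does not certify that it has been reached. We have analyzed errors in the data but not rounding errors inside the algorithm, and we report no numerical experiments. Finally, the number of correct digits that we require grows with $1/\gamma$, which can be exponential in $n$.

This last requirement comes only from the search for the levels and a starting frame. Given these, step (3) needs just $O((p+1)\ln(n\kappa))$ correct digits in the data and in the frame. We do not know whether polynomially many digits also suffice for the search.
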